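\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newlist{enumalph}{enumerate}{1}
\setlist[enumalph]{label=\textit{(\alph*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}} \newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}} \newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}} \newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}} \newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}} \newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}} \newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}} \newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}} \newcommand{\cW}{\mathcal{W}}
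\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rb}{\mathrm{b}} \newcommand{\rs}{\mathrm{s}}
\newcommand{\rd}{\mathrm{d}} \newcommand{\rT}{\mathrm{T}}
\newcommand{\Sb}{\cS_{\rb}} \newcommand{\Ss}{\cS_{\rs}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\softmin}{softmin}
\DeclareMathOperator{\softmax}{softmax}

\title{$n+1$ Backup Controls Recover the Reach-Avoid Set of a
Control-Affine System, and $n$ May Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backup barrier function certifies a state by simulating one continuously
differentiable feedback, without switching, until the state reaches a backup
safe set. We determine how many such backup controls are needed in the worst
case. Consider a $C^1$ control-affine system on $\R^n$ with a compact convex
control set and a compact, strictly invariant backup safe set. We show that
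every compact subset of the open finite-horizon reach-avoid set is certified by
$n+1$ backup controls, with no increase in the horizon. With $\nu\le n$ backup
controls, the uncertified states can be confined to an arbitrarily small
neighborhood of a compact set of dimension at most $n-\nu$. The entire
infinite-horizon reach-avoid set is the union of $n+1$ open sets, each carrying
one $C^1$ feedback that steers it safely to the backup safe set. Next, we remove
the given backup safe set, assuming that $n\ge2$, the control set has interior,
and the system is smooth and satisfies the Lie algebra rank condition. In this
case, every compact, strictly safe set whose states can be safely returned to
its interior is covered by the safe sets of $n+1$ smooth control barrier
functions. Examples show that the bounds $n+1$ and $n-\nu$ are sharp in every
dimension to which they apply.
\end{abstract}

\section{Introduction}

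A safety filter modifies a desired control so that the state stays in a safe set
$\Ss\subset\R^n$. Control barrier functions (CBFs) do this through a constraint
in a real-time optimization \cite{ames}. If the actuators are limited, then
typically only part of $\Ss$ can be made forward invariant. Hamilton--Jacobi
methods compute the largest such part, as well as the \emph{reach-avoid set} of
states that can be steered safely to a target, but they require a grid on the
state space \cite{mitchell}.

Backup methods avoid the grid \cite{gurriet,chen}. They simulate a backup
control over a finite horizon and check that the trajectory is safe and ends in
a known invariant set. The backup control is required to be continuously
differentiable because the filter uses the sensitivity of this trajectory.
Rabiee and Hoagg \cite{rh} combine the resulting constraints with a soft
minimum. They observe that a backup control can miss states however long the
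horizon is, and they enlarge the certified set by taking a soft maximum over
$\nu$ backup controls. Later work addresses feasibility of the soft-minimum
constraint \cite{alan}, continuous filters on unions of certified sets
\cite{ong}, and the design of less conservative backup controls
\cite{vanwijk,chun}. These results do not say how large $\nu$ must be to close
the gap to the reach-avoid set, or whether $\nu$ can stay bounded as the gap
shrinks. This number matters because each backup control costs one simulation
at every time step.

Topological obstructions limit what one continuous feedback can do
\cite{sontag,kvalheim,desa,baryshnikov}. General constructions therefore give up
either smoothness or some of the states. Patchy feedbacks are discontinuous;
they can be nearly optimal \cite{ab99,ab07,bp} and can respect state constraints
\cite{priuli}. Hybrid feedbacks change the control law along the trajectory
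\cite{goebel}. The smooth feedbacks in \cite{rifford} stabilize almost every
state. For open-loop motion planning, a classical covering argument bounds the
number of continuous rules in terms of the dimension \cite{farber}. That
argument merges rules that are defined on disjoint sets of initial data. It does
not apply to feedbacks, because trajectories from disjoint sets can meet later
and must then use the same control.

We show that the answer is $n+1$, regardless of the obstacles, the actuator
limits, and the accuracy. First, for $C^1$ control-affine systems with a compact
convex control set and a compact, strictly invariant backup safe set,
Theorem~\ref{thm:finite} shows that $n+1$ backup controls certify any prescribed
compact subset of the open reach-avoid set for the same horizon. Each backup
control lowers the dimension of the exceptional set by at least one. As a
consequence, the filter of \cite{rh} can be made inactive on that compact subset
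(Corollary~\ref{cor:filter}). Second, Theorem~\ref{thm:exact} covers the whole
infinite-horizon reach-avoid set by $n+1$ open sets with one feedback on each.
Third, Theorem~\ref{thm:free} is a converse theorem for unions of CBFs. For
smooth systems with $n\ge2$ that satisfy an accessibility assumption, any compact
set that is covered by finitely many strict CBFs with compact, strictly safe
sets is covered by $n+1$, and the same holds for every recurrent set.
Propositions~\ref{prop:sharp1} and~\ref{prop:sharp2} show that $n$ is not enough
in any of these theorems. The theorems are existence results. We do not bound
the gains of the feedbacks or the cost of computing them.

The proof starts from a patchy feedback, whose construction we adapt from
\cite{ab07,bp}. The main step is to perturb the patches so that smoothing fails
only in codimension one, and then to show that $n+1$ independent perturbations
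have no common failure.

\section{Notation}

We write $\inte\cA$, $\bd\cA$, and $\dim\cA$ for the interior, boundary, and
Hausdorff dimension of $\cA$, and $\cH^s$ for $s$-dimensional Hausdorff measure.
The Euclidean norm is $\|\cdot\|$, \emph{smooth} means $C^\infty$, and
$L_X\eta(x)\triangleq\eta'(x)X(x)$. For $\rho>0$, we use the functions
\[
\softmin_\rho(z_1,\dots,z_N)\triangleq-\frac1\rho\log\sum_{i=1}^Ne^{-\rho z_i},
\qquad
\softmax_\rho(z_1,\dots,z_N)\triangleq\frac1\rho\log\frac1N\sum_{i=1}^Ne^{\rho z_i}.
\]
They underestimate the minimum and the maximum by at most $(\log N)/\rho$
\cite[Proposition~1]{rh}. Their partial derivatives are positive and sum to one.

\section{Problem Formulation}

Consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad u\in\cU,
\end{equation}
where $f:\R^n\to\R^n$ and $g:\R^n\to\R^{n\times m}$ are $C^1$, and
$\cU\subset\R^m$ is nonempty, compact, and convex. An \emph{admissible control}
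is a measurable function of time with values in $\cU$. A \emph{feedback} is a
$C^1$ map $\kappa:\R^n\to\cU$, which may be constant. We write
$f_\kappa\triangleq f+g\kappa$ and let $\phi_\kappa(x,t)$ be its flow.

For a $C^1$ function $h_\rs:\R^n\to\R$, define
\[
\Ss\triangleq\{x:h_\rs(x)\ge0\},\qquad\cO\triangleq\{x:h_\rs(x)>0\}.
\]
We say that $x$ \emph{can be steered} to $y$ if an admissible control takes $x$
to $y$ in positive time along a trajectory that lies in $\cO$.

\begin{definition}\label{def:pair}
A \emph{backup pair} $(u_\rb,h_\rb)$ consists of a feedback $u_\rb$ and a $C^1$
function $h_\rb:\R^n\to\R$ such that the \emph{backup safe set}
$\Sb\triangleq\{x:h_\rb(x)\ge0\}$ is a nonempty compact subset of $\cO$, and
$L_{f_{u_\rb}}h_\rb(x)>0$ wherever $h_\rb(x)=0$.
\end{definition}

This is what we mean by a strictly invariant set, and it is stronger than the
invariance assumed in \cite{rh}. It implies that $\inte\Sb=\{h_\rb>0\}$ and that
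$u_\rb$ takes $\Sb$ into $\inte\Sb$ for all positive times. By compactness,
$L_{f_{u_\rb}}h_\rb+\alpha h_\rb>0$ on $\Sb$ for large $\alpha$, so $h_\rb$ is a
strict CBF subject to the actuator constraint.

Let $T>0$. The backup barrier function of a backup pair $(\kappa,h_\rb)$ is
\begin{equation}\label{eq:hstar}
h_*(x)\triangleq\min\Big\{h_\rb(\phi_\kappa(x,T)),\
\min_{t\in[0,T]}h_\rs(\phi_\kappa(x,t))\Big\}.
\end{equation}
The \emph{certified set} $\cW_T(\kappa,h_\rb)$ is the open set where $h_*$ is
defined and positive. The \emph{reach-avoid sets} are the open sets
\[
\cR_T(\Sb)\triangleq\{x:x\text{ can be steered into }\inte\Sb
\text{ in time less than }T\},\qquad
\cR(\Sb)\triangleq\bigcup_{T>0}\cR_T(\Sb).
\]
Every certified set $\cW_T(\kappa,h_\rb)$ lies in $\cR_T(\Sb)$. We seek the least
number of feedbacks, as a function of $n$ alone, that achieves each of the
following:
\begin{enumerate}[label=(O\arabic*),leftmargin=1.3cm]
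\item\label{o1} Certify a prescribed compact subset of $\cR_T(\Sb)$.
\item\label{o2} Steer all of $\cR(\Sb)$ to $\Sb$, where each feedback need only
be defined on its own open set.
\item\label{o3} Keep the state safe if no backup pair is given.
\end{enumerate}
In each case, the feedback is selected at the initial state and is never changed.

\section{Backup Controls from a Perturbed Patchy Feedback}\label{sec:patch}

Throughout this section, fix a backup pair $(u_\rb,h_\rb)$, a horizon $T>0$, and
a nonempty compact set $\cK\subset\cR_T(\Sb)$. We begin with an upper bound on
the time needed to reach $\Sb$.

\begin{proposition}\label{prop:V}
There exist finitely many $C^1$ functions $V_i:\R^n\to[0,\infty)$ and points
$w_i\in\cU$ such that $V\triangleq\min_iV_i$ satisfies the following:
\begin{enumalph}
\item $\{V\le T\}$ is compact.
\item If $V_i(x)=V(x)\le T$ and $h_\rb(x)\le0$, then $x\in\cO$ and
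$L_{f_{w_i}}V_i(x)<-1$.
\item $V<T$ on $\cK$.
\end{enumalph}
\end{proposition}

\begin{proof}
Call a finite family \emph{valid} if it satisfies (a) and (b). A finite union of
valid families is valid. Since $\cK$ is compact, it suffices to find, for each
$x\in\cR_T(\Sb)$, a valid family with $V(x)<T$.

By approximation in $L^1$, a piecewise constant control steers $x$ into
$\inte\Sb$ in time $t<T$. After deleting stationary pieces and full periods, the
trajectory is injective on each piece. We show by induction on the number of
pieces that, for every $t'\in(t,T]$, some valid family has $V(x)<t'$. Let $\zeta$
be smooth and nondecreasing, with $\zeta(a)=a$ for $a\le T+1$ and $\zeta$
constant on $[T+2,\infty)$.

If there are no pieces, then $x\in\inte\Sb$. The single function
$y\mapsto\zeta(M\|y-x\|^2)$ is valid for large $M$, since (b) is then vacuous.

Otherwise, let the first piece have control $w$, duration $\tau$, and endpoint
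$y$. Choose $a>t-\tau$ and $\lambda>1$ with $a+\lambda\tau<t'$. By induction,
some valid family has $V(y)<a$. A neighborhood in $\cO$ of the first piece has
$C^1$ flow-box coordinates $(s,z)\in(-\delta,\tau+\delta)\times\{\|z\|<\delta\}$,
in which $f_w=\partial/\partial s$, $x=(0,0)$, and $y=(\tau,0)$. Decrease $\delta$
so that $V<a-\lambda\delta$ where $s\ge\tau$. Let $e(s)$ be the distance from $s$
to $[0,\tau]$, and define
\[
W(s,z)\triangleq a+\lambda(\tau-s)+M\big(e(s)^2+\|z\|^2\big).
\]
Then $W>0$. For large $M$, we have $W\ge T+2$ outside a compact subset of the box,
so $\zeta\circ W$ extends by a constant to a $C^1$ function on $\R^n$. Add this
function and $w$ to the family. Where $s\ge\tau$, we have $W>V$, and where
$s<\tau$, we have $\partial W/\partial s\le-\lambda$. Thus, the enlarged family
is valid. Finally, $W(0,0)=a+\lambda\tau<t'$.
\end{proof}

Next, we describe a family of switched controls. Given
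$u_1,\dots,u_{\bar k}\in\cU$ and smooth functions
$\psi_0,\dots,\psi_{\bar k}:\R^n\to\R$, let $u_0\triangleq u_\rb$,
$f_k\triangleq f_{u_k}$, and $d\triangleq(\bar k+1)(n+1)$. For
$p=(p_0,\dots,p_{\bar k})\in\R^d$, where $p_k=(a_k,b_k)\in\R\times\R^n$, define
\[
\psi_k^p(x)\triangleq\psi_k(x)-a_k-b_k^\rT x.
\]
The \emph{index} of $x$ is the least $k$ such that $\psi_k^p(x)\le0$. The
\emph{switched trajectory} from $z$ consists of stages. A stage that starts at a
point of index $k$ follows $f_k$, and it ends at the first time at which
$\psi_l^p\le0$ for some $l<k$. Thus, each stage has positive duration, the index
decreases from one stage to the next, and a stage of index $0$ does not end.

The patches in the following result are a version of the truncated lenses in
\cite{ab07,bp}.

\begin{proposition}\label{prop:patch}
There exist $u_1,\dots,u_{\bar k}$, $\psi_0,\dots,\psi_{\bar k}$, and an open
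neighborhood $\cP$ of $0\in\R^d$ such that, for all $p\in\cP$ and $z\in\cK$, the
following hold:
\begin{enumalph}
\item $\psi_0^p<0$ on $\Sb$, and $z$ has an index.
\item On a stage of index $k$ of the switched trajectory from $z$, including its
endpoints, $L_{f_k}\psi_k^p<0$ at every point outside $\Sb$.
\item The switched trajectory from $z$ stays in $\cO$ and is in $\inte\Sb$ at
time $T$.
\end{enumalph}
\end{proposition}

\begin{proof}
Let $V$ be given by Proposition~\ref{prop:V}, let $T_0\triangleq\max_\cK V<T$, and
consider the compact set $\cA\triangleq\{V\le T_0,\ h_\rb\le0\}$. Call $i$
\emph{active} at $x$ if $V_i(x)=V(x)$. For $x\in\cA$ and $i$ active at $x$, let
$J\triangleq\{l:L_{f_{w_i}}V_l(x)\ge-1\}$, so that $i\notin J$, and define
\begin{equation}\label{eq:omega}
\omega_{x,i}(y)\triangleq\max\Big\{V_i(y)-V(x)+\|y-x\|^2-r_x,\
\max_{l\in J}\big(V_i(y)-V_l(y)\big)\Big\}.
\end{equation}
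At $y=x$, every function in this maximum has a negative derivative along
$f_{w_i}$, and $L_{f_{w_i}}V_l<-1$ for $l\notin J$. Choose $r_x>0$ so that the
closed ball $\cB_x$ of radius $2\sqrt{r_x}$ about $x$ lies in $\cO$, and these
inequalities hold on $\cB_x$ for every $i$ active at $x$.

If $y$ is near $x$, then any $i$ active at $y$ is active at $x$ and satisfies
$\omega_{x,i}(y)\le0$. Hence, $x$ has an open neighborhood $\cN_x$ on which
$\min_i\omega_{x,i}\le0$ and $V>V(x)-r_x$. Cover $\cA$ by finitely many $\cN_x$.
Number the associated pairs $(x,i)$ by $k=1,\dots,\bar k$ in nondecreasing order
of $V(x)-r_x$, and write $\omega_k$, $u_k$, $\cB_k$, $r_k$ for $\omega_{x,i}$,
$w_i$, $\cB_x$, $r_x$. Let $\omega_0$ be a $C^1$ function that equals $-h_\rb$
near $\Sb$, is positive outside $\Sb$, and tends to infinity at infinity. For
small $r_0>0$, the compact set $\cB_0\triangleq\{0\le\omega_0\le r_0\}$ lies in
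$\cO$, and $L_{f_0}\omega_0<0$ on it. The sets $\cC_k\triangleq\{\omega_k\le0\}$
cover $\cK$, and $\cC_0=\Sb$.

We claim that for $k\ge1$,
\begin{equation}\label{eq:local}
\omega_k(y)\le r_k\ \text{ and }\ y\notin\cC_0\cup\dots\cup\cC_{k-1}
\quad\Longrightarrow\quad y\in\inte\cB_k.
\end{equation}
Let $k$ correspond to $(x,i)$. If $V(y)\le V(x)-r_x$, then $y\in\cA$, so $y$ lies
in one of the selected sets $\cN_{x'}$. In this case, $V(x')-r_{x'}<V(x)-r_x$,
which puts $y$ in some $\cC_l$ with $l<k$. Therefore, $V_i(y)\ge V(y)>V(x)-r_x$,
and \eqref{eq:omega} gives $\|y-x\|^2<3r_x$. This proves \eqref{eq:local}.

Let $\cD$ be a closed ball whose interior contains $\cK$, $\Sb$, and all $\cB_k$.
Choose $c>0$ so that each $\omega_k$ decreases at rate at least $c$ along $f_k$ in
$\cB_k$. Let $\Lambda$ bound the rate of change of $V$ along admissible
trajectories in $\cD$. Then, choose $\eta\in(0,\min_kr_k)$ such that
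\begin{equation}\label{eq:eta}
T_0+(1+\Lambda)(\bar k+1)\eta/c<T.
\end{equation}
To obtain $\psi_k$ from $\omega_k$, replace the maximum in \eqref{eq:omega} by
$\softmax_\rho$ with large $\rho$ (if $k\ge1$), subtract $\eta/2$, and mollify.
The gradient of the soft maximum is a convex combination of the gradients of its
arguments. Thus, for all $p$ in a neighborhood $\cP$ of zero,
\begin{equation}\label{eq:psi}
\omega_k-\eta<\psi_k^p<\omega_k\ \text{ on }\cD,\qquad
L_{f_k}\psi_k^p<0\ \text{ on }\cB_k.
\end{equation}
This gives (a).

To prove (b), let $k\ge1$. By \eqref{eq:local} and \eqref{eq:psi}, a point of
$\cD$ at which $\psi_k^p\le0$ and $\psi_l^p\ge0$ for all $l<k$ lies in
$\inte\cB_k$. Since $\psi_k^p$ decreases along $f_k$ in $\cB_k$ at a rate bounded
away from zero, a stage of index $k$ stays in $\cB_k$ and ends in finite time. The
stage of index $0$ starts in $\{\omega_0<\eta\}$ and stays in $\cB_0\cup\Sb$.
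This proves (b) and shows that the trajectory stays in $\cO$.

To prove (c), note that a stage of index $k$ starts with $\omega_k<\eta$. It
spends at most $\eta/c$ outside $\cC_k$ and then remains in $\cC_k$ until it ends.
For $k\ge1$, we have $V=\min_{l\notin J}V_l$ on $\cC_k$, so $V$ decreases at rate
at least one during the latter part of the stage. Since $V(z)\le T_0$ and
$V\ge0$, the time at which the trajectory reaches $\Sb$ is at most the left side
of \eqref{eq:eta}. After that time, it is in $\inte\Sb$.
\end{proof}

We now smooth the switches. Let $\sigma:\R\to[0,1]$ be smooth, with $\sigma=0$ on
$(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. For $\varepsilon>0$, define
$\kappa^{p,\varepsilon}\triangleq v_0$, where $v_{\bar k}\triangleq u_{\bar k}$ and
\begin{equation}\label{eq:blend}
v_k\triangleq\big[1-\sigma(\psi_k^p/\varepsilon)\big]u_k
+\sigma(\psi_k^p/\varepsilon)\,v_{k+1},\qquad k=\bar k-1,\dots,0.
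\end{equation}
Since $\cU$ is convex, $\kappa^{p,\varepsilon}$ is a feedback. It equals $u_\rb$
on $\Sb$, and it is smooth if $u_\rb$ is smooth. Continuous modifications of a
feedback near a switching surface are also studied in \cite{ah}.

\begin{definition}
A state $z\in\cK$ is \emph{$p$-regular} if the following hold:
\begin{enumerate}[label=(R\arabic*),leftmargin=1.3cm]
\item\label{r1} $\psi_k^p(z)\ne0$ for all $k$.
\item\label{r2} At the end of each stage of index $k\ge1$ of the switched
trajectory from $z$, exactly one $\psi_l^p$ with $l<k$ vanishes, and
$L_{f_k}\psi_l^p\ne0$ there.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:smooth}
If $z$ is $p$-regular, then some neighborhood of $z$ is contained in
$\cW_T(\kappa^{p,\varepsilon},h_\rb)$ for all sufficiently small $\varepsilon>0$.
\end{proposition}

\begin{proof}
First, consider a point on a stage of index $k$ that is not a switching point.
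By \ref{r1} and Proposition~\ref{prop:patch}, we have $\psi_k^p<0$ and
$\psi_l^p>0$ for all $l<k$ at this point. Thus, $\kappa^{p,\varepsilon}=u_k$ on a
fixed neighborhood of it for small $\varepsilon$.

Next, consider a point at which the index switches from $k$ to $l$. There,
$\psi_k^p<0$ and $\psi_i^p>0$ for all $i<k$ with $i\ne l$. On a fixed
neighborhood and for small $\varepsilon$, the feedback $\kappa^{p,\varepsilon}$
equals $u_k$ where $\psi_l^p\ge\varepsilon$, equals $u_l$ where $\psi_l^p\le0$,
and is a convex combination of the two in between. Both $L_{f_k}\psi_l^p$ and
$L_{f_l}\psi_l^p$ are negative at the switching point, by \ref{r2} and
Proposition~\ref{prop:patch}(b). Since \eqref{eq:sys} is affine in $u$, the
function $\psi_l^p$ decreases near this point along the closed-loop solutions at
a rate bounded away from zero, uniformly in $\varepsilon$. Hence, they cross the
layer $0<\psi_l^p<\varepsilon$ once and in time $O(\varepsilon)$.

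Continuous dependence and induction over the finitely many stages now show that
$\phi_{\kappa^{p,\varepsilon}}(z',\cdot)$ converges to the switched trajectory,
uniformly on $[0,T]$, as $(z',\varepsilon)\to(z,0)$. The result follows from
Proposition~\ref{prop:patch}(c).
\end{proof}

In general, no choice of $p$ makes every state regular. However, irregularity of
a state removes one degree of freedom from $p$.

\begin{proposition}\label{prop:codim}
There are countably many $C^1$ maps $\Phi_i$ from open subsets of
$\R^n\times\R^{d-1}$ to $\R^d$ with the following property. If $p\in\cP$ and
$z\in\cK$ is not $p$-regular, then $p=\Phi_i(z,\xi)$ for some $i$ and
$\xi\in\R^{d-1}$.
\end{proposition}

\begin{proof}
If \ref{r1} fails, then $a_k=\psi_k(z)-b_k^\rT z$ for some $k$, and we let $\xi$
consist of the other entries of $p$.

Otherwise, consider the first stage whose endpoint $y$ violates \ref{r2}. Let $k$
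be its index and $t$ its duration, and let $k_1>\dots>k_r=k$ be the indices of
the stages up to this one. There are finitely many such lists. The durations
$t_1,\dots,t_{r-1}$ of the earlier stages satisfy
\[
\psi_{k_{i+1}}^p(y_i)=0,\qquad
y_i\triangleq\phi_{u_{k_i}}(y_{i-1},t_i),\qquad y_0\triangleq z,\qquad
i=1,\dots,r-1.
\]
These equations are $C^1$ and involve $p$ only through $p_k,\dots,p_{\bar k}$.
Their Jacobian with respect to $(t_1,\dots,t_{r-1})$ is triangular, and it is
nonsingular because the earlier stages satisfy \ref{r2}. By the implicit function
theorem, the set of solutions with nonsingular Jacobian is locally a $C^1$ graph
over $(z,p_k,\dots,p_{\bar k})$, and countably many such graphs cover it. Hence,
\[
y=Y(z,t,p_k,\dots,p_{\bar k}),
\]
where $Y$ belongs to a fixed countable family of $C^1$ maps on open sets. Note
that $Y$ does not depend on $p_l$ for $l<k$.

There are two ways in which \ref{r2} can fail. First, suppose that
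$\psi_l^p(y)=\psi_{l'}^p(y)=0$ for distinct $l,l'<k$. Then,
\[
a_l=\psi_l(y)-b_l^\rT y,\qquad a_{l'}=\psi_{l'}(y)-b_{l'}^\rT y.
\]
Second, suppose that $\psi_l^p(y)=L_{f_k}\psi_l^p(y)=0$ for some $l<k$. Then,
\[
b_l^\rT f_k(y)=\psi_l'(y)f_k(y),\qquad a_l=\psi_l(y)-b_l^\rT y.
\]
Since $\psi_0^p(y)\ge0$, Proposition~\ref{prop:patch} gives $y\notin\Sb$ and
$f_k(y)\ne0$. Thus, the first equation determines one entry of $b_l$, and the
second then determines $a_l$. In both cases, two entries of $p$ are $C^1$
functions of $z$, $t$, and the other $d-2$ entries. Let $\xi$ consist of $t$ and
those $d-2$ entries.
\end{proof}

\section{Recovering the Reach-Avoid Set with $n+1$ Backup Controls}

This section addresses \ref{o1} and \ref{o2}. We use Eilenberg's inequality
\cite[Theorem~7.7]{mattila} in the following form. If $0\le s\le n$ and
$\cZ\subset\R^n\times\R^D$ satisfies $\cH^{s+D}(\cZ)=0$, then
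$\cH^s(\{z:(z,p)\in\cZ\})=0$ for almost every $p\in\R^D$.

In the first theorem, the backup pairs may all be the same. Allowing them to
differ is useful for the later results.

\begin{theorem}\label{thm:finite}
Let $(u_{\rb_j},h_{\rb_j})$, $j=1,\dots,\nu$, be backup pairs, let $T>0$, and let
$\cK\subset\bigcap_j\cR_T(\cS_{\rb_j})$ be nonempty and compact. Then, there is a
compact set $\cE\subseteq\cK$ such that the following hold:
\begin{enumalph}
\item If $\nu>\dim\cK$, and in particular if $\nu=n+1$, then $\cE$ is empty.
Otherwise, $\dim\cE\le\dim\cK-\nu$.
\item For every open set $\cN\supseteq\cE$, there are feedbacks
$\kappa_1,\dots,\kappa_\nu$ such that $\kappa_j=u_{\rb_j}$ on $\cS_{\rb_j}$ and
\[
\cK\setminus\cN\subseteq\bigcup_{j=1}^\nu\cW_T(\kappa_j,h_{\rb_j}).
\]
Moreover, $\kappa_j$ is smooth if $u_{\rb_j}$ is smooth.
\end{enumalph}
\end{theorem}

\begin{proof}
Apply Section~\ref{sec:patch} to each backup pair to obtain parameter sets
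$\cP_j\subset\R^{d_j}$ and feedbacks $\kappa_j^{p^j,\varepsilon}$, where
$p^j\in\cP_j$. Let $D\triangleq\sum_jd_j$, and define
\[
\cZ\triangleq\{(z,p^1,\dots,p^\nu)\in\cK\times\cP_1\times\dots\times\cP_\nu:
\text{for every }j,\ z\text{ is not }p^j\text{-regular}\}.
\]
By Proposition~\ref{prop:codim}, $\cZ$ is covered by countably many locally
Lipschitz images of subsets of $\cK\times\R^{D-\nu}$.

Let $s>\dim\cK$, so that $\cH^s(\cK)=0$. The product of a set of diameter at most
$\delta\le1$ with a unit cube in $\R^{D-\nu}$ is covered by $O(\delta^{\nu-D})$
sets of diameter $O(\delta)$. Hence, $\cH^{s+D-\nu}(\cK\times\R^{D-\nu})=0$, and
\begin{equation}\label{eq:null}
\cH^{s+D-\nu}(\cZ)=0.
\end{equation}
For $p=(p^1,\dots,p^\nu)$, let $\cZ_p\triangleq\{z:(z,p)\in\cZ\}$. If
$\nu>\dim\cK$, then \eqref{eq:null} with $s=\nu$ shows that the projection of
$\cZ$ to $\R^D$ has measure zero. Thus, $\cZ_p$ is empty for almost every $p$. If
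$\nu\le\dim\cK$, then we apply Eilenberg's inequality along a sequence
$s\downarrow\dim\cK$ and obtain $\dim\cZ_p\le\dim\cK-\nu$ for almost every $p$.
Fix such a $p\in\cP_1\times\dots\times\cP_\nu$.

Let $\mathcal G_j$ be the open set of points that have a neighborhood contained in
$\cW_T(\kappa_j^{p^j,\varepsilon},h_{\rb_j})$ for all small $\varepsilon$, and let
$\cE\triangleq\cK\setminus\bigcup_j\mathcal G_j$. Proposition~\ref{prop:smooth}
implies $\cE\subseteq\cZ_p$, which proves (a). Finitely many of these
neighborhoods cover the compact set $\cK\setminus\cN$. Thus, (b) holds with
$\kappa_j=\kappa_j^{p^j,\varepsilon}$ and $\varepsilon$ small.
\end{proof}

\begin{remark}
For $\nu=1$, the set $\cE$ has measure zero. Thus, one backup control certifies
all of $\cK$ except for an arbitrarily small volume, and the other $n$ are needed
only to cover the thin set that it leaves. The inclusion in (b) and the backup
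pair property persist under small uniform changes of the $\kappa_j$ on a large
ball. Hence, the backup controls can be taken from any class of feedbacks that is
dense for uniform convergence on compact sets, if equality with $u_{\rb_j}$ on
$\cS_{\rb_j}$ is not required.
\end{remark}

The following example shows that Theorem~\ref{thm:finite} is sharp for every $n$
and $\nu\le n$, even with one input and a convex safe set.

\begin{example}\label{ex:cube}
Consider
\[
\dot x_i=x_i-x_i^3+u,\qquad i=1,\dots,n,\qquad\cU=[-\tfrac14,\tfrac14],
\]
with $h_\rs(x)=4n-\|x\|^2$. The union of the closed balls of radius $\frac14$ about
the points of $\{-1,1\}^n$ is a backup safe set $\Sb$ for $u_\rb=0$. Let
$\cK=[-1,1]^n$. From any point of $\cK$, a short pulse makes every coordinate
nonzero, and then $u=0$ takes the state into $\inte\Sb$. Thus,
$\cK\subset\cR_T(\Sb)$ for some $T$.

Here, $n+1$ backup controls can be written down. For a small constant $u$, the
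scalar equation has one unstable equilibrium, and a state in $\cK$ fails to reach
$\inte\Sb$ only if one of its coordinates equals that equilibrium. Any $n+1$
distinct small constants give $n+1$ distinct unstable equilibria, and a state has
only $n$ coordinates. Hence, these constants certify $\cK$ for large $T$.
\hfill$\triangle$
\end{example}

\begin{proposition}\label{prop:sharp1}
In Example~\ref{ex:cube}, let $\nu\le n$, and let $\kappa_1,\dots,\kappa_\nu$ be
locally Lipschitz maps from open subsets of $\R^n$ to $\cU$. Then, the set of
states in $\cK$ that no $\kappa_j$ takes to $\Sb$ is nonempty and has dimension at
least $n-\nu$.
\end{proposition}

\begin{proof}
Since $\frac12-\frac18>\frac14$, each half-space $\{\pm x_i>\frac12\}$ is forward
invariant under every admissible control. For $e\in\{-1,1\}^n$, let $\cA_{j,e}$ be
the set of states in $\cK$ whose trajectory under $\kappa_j$ enters
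$\{x:e_ix_i>\frac12\text{ for all }i\}$. These sets are open in $\cK$, they are
disjoint for fixed $j$, and $\cA_{j,e}$ misses each face $\{x_i=-e_i\}$. No state
in the compact set $\cE_0\triangleq\cK\setminus\bigcup_{j,e}\cA_{j,e}$ is taken
to $\Sb$.

Lebesgue's covering theorem \cite{hw} states that if no member of a finite open
cover of the $n$-cube meets two opposite faces, then some point lies in $n+1$
members. Thus, $\cE_0$ is nonempty. If $\dim\cE_0<n-\nu$, then
Theorem~\ref{thm:finite} gives $n-\nu$ further feedbacks that certify $\cE_0$.
For the resulting $n$ feedbacks, the sets $\cA_{j,e}$ cover $\cK$, which is again
impossible.
\end{proof}

Next, we apply Theorem~\ref{thm:finite} to the control in \cite[Section~6]{rh}.
For backup pairs $(\kappa_j,h_\rb)$, let $h_{*_j}$ be given by \eqref{eq:hstar}.
Let $h_j(x)$ be the $\softmin_{\rho_1}$ of $h_\rb(\phi_{\kappa_j}(x,T))$ and
$h_\rs(\phi_{\kappa_j}(x,iT/N))$, $i=0,\dots,N$. Define
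$h\triangleq\softmax_{\rho_2}(h_1,\dots,h_\nu)$ and
\[
H(x,\hat u)\triangleq L_fh(x)+L_gh(x)\hat u+\alpha(h(x)-\epsilon).
\]
The control has two thresholds $c_h,c_\beta>0$. Wherever $h(x)-\epsilon\ge c_h$
and $\max_{\hat u\in\cU}H(x,\hat u)\ge c_\beta$, it is the point of
$\{\hat u\in\cU:H(x,\hat u)\ge0\}$ nearest to the desired control $u_\rd(x)$. By
\cite[Theorem~2(d)]{rh}, it keeps the state in
$\{\max_jh_{*_j}\ge0\}\subseteq\Ss$, provided that the initially selected backup
control has $h_{*_j}(x(0))\ge0$ and
\begin{equation}\label{eq:eps}
\epsilon\ge\frac{Tl_\phi l_\rs}{2N}.
\end{equation}
Here, $l_\rs$ is a Lipschitz constant of $h_\rs$, and we may take
$l_\phi=\max_{\Ss\times\cU}\|f(x)+g(x)u\|$.

\begin{corollary}\label{cor:filter}
Assume that $\Ss$ is compact, $h_\rs$ is Lipschitz, $\cU$ is a polytope, and the
solutions of \eqref{eq:sys} exist for all positive times. Let $(u_\rb,h_\rb)$ be
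a backup pair, and let $\cK\subset\cR_T(\Sb)$ be nonempty and compact. Then, there
are $n+1$ backup controls and parameters satisfying \eqref{eq:eps} such that, for
every $u_\rd$ and all $x\in\cK$, the control of \cite{rh} is the point of $\cU$
nearest to $u_\rd(x)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:finite} gives $n+1$ backup controls and $\mu>0$ such that
$\max_jh_{*_j}\ge3\mu$ on $\cK$. Let $\epsilon=c_h=\mu$ and $c_\beta=1$. Choose
$N$ to satisfy \eqref{eq:eps}, and choose $\rho_1,\rho_2$ so that
$\log(N+2)/\rho_1+\log(n+1)/\rho_2\le\mu$. Then, $h-\epsilon\ge\mu$ on $\cK$. For
large $\alpha$, it follows that $H\ge1$ on $\cK\times\cU$.
\end{proof}

The feedbacks in Theorem~\ref{thm:finite} depend on $\cK$. To address \ref{o2}, we
convert the certified sets into larger backup safe sets and repeat the
construction.

\begin{proposition}\label{prop:grow}
Let $(u_{\rb_j},h_{\rb_j})$, $j=1,\dots,n+1$, be backup pairs with a common
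reach-avoid set $\cR=\cR(\cS_{\rb_j})$, and let $\cK\subset\cR$ be nonempty and
compact. Then, there are backup pairs $(u_j^+,h_j^+)$, with backup safe sets
$\cS_j^+$, such that the following hold:
\begin{enumalph}
\item $\cS_{\rb_j}\subset\inte\cS_j^+$, and $u_j^+=u_{\rb_j}$ on $\cS_{\rb_j}$.
\item $u_j^+$ steers every point of $\cS_j^+$ into $\inte\cS_{\rb_j}$. In
particular, $\cR(\cS_j^+)=\cR$.
\item $\cK\subset\bigcup_j\inte\cS_j^+$.
\end{enumalph}
If $f$, $g$, and the given pairs are smooth, then the new pairs are smooth.
\end{proposition}

\begin{proof}
Choose $T$ so that $\cK\subset\bigcap_j\cR_T(\cS_{\rb_j})$, and let
$u_j^+\triangleq\kappa_j$ be given by Theorem~\ref{thm:finite} with $\cN$ empty.
Write $\cK$ as a union of compact sets $\cK_j\subset\cW_T(\kappa_j,h_{\rb_j})$.
Fix $j$, and let $\cC\triangleq\cS_{\rb_j}\cup\phi_{\kappa_j}(\cK_j\times[0,T])$.
Choose $r>0$ so that the closed $2r$-neighborhood of $\cC$ lies in $\cO$, and let
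$M>0$ bound $\|f_{\kappa_j}\|$ there. Let $\ell:\R^n\to[1,\infty)$ be smooth, with
$\ell=1$ on $\cC$ and $\ell\ge(T+2)M/r$ at distance at least $r$ from $\cC$.

Let $\Omega$ be the open set of states whose trajectory under $\kappa_j$ reaches
$\cS_{\rb_j}$, let $\tau(x)$ be the first time at which it does so, and define
\[
J(x)\triangleq\int_0^{\tau(x)}\ell(\phi_{\kappa_j}(x,t))\,\rd t.
\]
Since trajectories cross $\bd\cS_{\rb_j}$ transversally, $J$ is continuous on
$\Omega$. On $\Omega\setminus\cS_{\rb_j}$, it is $C^1$ (smooth for smooth data) and
satisfies $L_{f_{\kappa_j}}J=-\ell$. If $J(x)\le T+1$, then $\tau(x)\le T+1$.
Moreover, the trajectory stays within $2r$ of $\cC$, because moving from distance
$2r$ to distance $r$ adds at least $T+2$ to the integral. By continuous
dependence, $\{J\le T+1\}$ is a compact subset of $\Omega\cap\cO$.

Let $\zeta$ be smooth and nonincreasing, with $\zeta=1$ near $0$, $\zeta(T)=0$,
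$\zeta'(T)<0$, and $\zeta=-1$ on $[T+1,\infty)$. Let $h_j^+\triangleq\zeta\circ J$
on $\Omega$ and $h_j^+\triangleq-1$ elsewhere. Then, $(u_j^+,h_j^+)$ is a backup
pair with $\cS_j^+=\{J\le T\}$, and it satisfies (a) and (b). Since $J=\tau<T$ on
$\cK_j$, (c) holds.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $(u_\rb,h_\rb)$ be a backup pair. Then, there are open sets
$\cW_1,\dots,\cW_{n+1}$ containing $\Sb$ and $C^1$ maps $\kappa_j:\cW_j\to\cU$,
equal to $u_\rb$ on $\Sb$, such that the following hold:
\begin{enumalph}
\item $\cR(\Sb)=\cW_1\cup\dots\cup\cW_{n+1}$.
\item Under $\kappa_j$, every trajectory from $\cW_j$ stays in
$\cW_j\subseteq\cO$ and enters $\inte\Sb$ in finite time.
\end{enumalph}
\end{theorem}

\begin{proof}
Write $\cR(\Sb)$ as a union of nonempty compact sets $\cK^1,\cK^2,\dots$. Start
with $n+1$ copies of $(u_\rb,h_\rb)$, and apply Proposition~\ref{prop:grow}
successively with $\cK=\cK^i$. This gives backup pairs $(u_j^i,h_j^i)$ whose
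backup safe sets satisfy $\cS_j^i\subset\inte\cS_j^{i+1}\subset\cR(\Sb)$, with
$u_j^{i+1}=u_j^i$ on $\cS_j^i$. Let $\cW_j\triangleq\bigcup_i\cS_j^i$, and let
$\kappa_j\triangleq u_j^i$ on $\cS_j^i$. Part (a) follows from
Proposition~\ref{prop:grow}(c). Under $\kappa_j$, each $\cS_j^i$ is forward
invariant and is steered into $\inte\cS_j^{i-1}$, where $\cS_j^0=\Sb$. This
proves (b).
\end{proof}

Proposition~\ref{prop:sharp1} shows that $n+1$ cannot be reduced in
Theorem~\ref{thm:exact}. We do not claim that $\kappa_j$ extends continuously to
$\bd\cW_j$.

\section{Safety with $n+1$ Barrier Functions and No Given Backup Safe Set}

This section addresses \ref{o3}. Call a compact set $\cQ\subset\cO$
\emph{recurrent} if every point of $\cQ$ can be steered into $\inte\cQ$; see
\cite{recurrence} for a related notion. This definition involves only open-loop
controls. Let $\cV$ be the union of all recurrent sets. The first result shows
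that no collection of backup pairs certifies more than $\cV$.

\begin{proposition}\label{prop:rec}
The set $\cV$ is open, and each compact subset of $\cV$ lies in a recurrent set.
For every backup pair, $\Sb\subset\cR(\Sb)\subseteq\cV$.
\end{proposition}

\begin{proof}
If $\cQ$ is recurrent, then the set of states that can be steered into $\inte\cQ$
is open and contains $\cQ$. Adding any compact subset of it to $\cQ$ yields a
recurrent set. The claims follow because finite unions of recurrent sets are
recurrent and $\Sb$ is recurrent.
\end{proof}

\begin{remark}
The set $\cV$ can be smaller than the set of all states that can be kept safe, but
it contains every compact $\cQ\subset\cO$ that is control invariant with a margin.
Specifically, suppose there is $\delta>0$ such that, for every $y$ and every point
$x\in\cQ$ nearest to $y$, some $u\in\cU$ satisfies
$(y-x)^\rT f_u(x)\le-\delta\|y-x\|$. This is the usual tangency condition for
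invariance despite additive disturbances of size $\delta$. If $\|y-x\|=r$ and
$r>0$ is small, then $(y-x)^\rT f_u(y)<0$. Thus, the closed $r$-neighborhood of
$\cQ$ is recurrent.
\end{remark}

\begin{assumption}\label{as:larc}
$n\ge2$, $f$ and $g$ are smooth, $\inte\cU$ is nonempty, and the Lie algebra
generated by $f$ and the columns of $g$ spans $\R^n$ at every point of $\cO$.
\end{assumption}

Assumption~\ref{as:larc} does not provide a stabilizable equilibrium, or any
equilibrium. We construct backup safe sets around closed trajectories instead.
Let $G\triangleq[\,f\ \ g\,]$. An \emph{arc} is a solution in $\cO$, on a compact
interval, of
\[
\dot x=G(x)v(t),
\]
where $v$ is smooth and takes values in the open convex cone
$\{\lambda(1,u):\lambda>0,\ u\in\inte\cU\}$. Every arc is a reparameterized
admissible trajectory. An arc is \emph{nonsingular} on an interval $I=[t_0,t_1]$
if its linearization is controllable on $I$. Equivalently, the derivative of
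$x(t_1)$ with respect to smooth perturbations of $v$ supported in $\inte I$ is
onto. The implicit function theorem then yields the following fact.

\begin{enumerate}[label=(F),leftmargin=1.3cm]
\item\label{fact} If an arc is nonsingular on $I$, then any two points near
$x(t_0)$ and $x(t_1)$ are joined by a nonsingular arc on $I$. Its control differs
from $v$ only on a compact subset of $\inte I$, and the difference tends uniformly
to zero as the points tend to $x(t_0)$ and $x(t_1)$.
\end{enumerate}

The density of nonsingular controls is known \cite{coron,sontag95}. We include a
short proof of the version that we use.

\begin{proposition}\label{prop:dense}
Under Assumption~\ref{as:larc}, an arc can be made nonsingular on any interval
$I=[t_0,t_1]$ by an arbitrarily small uniform perturbation of $v$ that is smooth
and supported in $\inte I$. Either $x(t_0)$ or $x(t_1)$ can be kept fixed.
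\end{proposition}

\begin{proof}
Fix $x(t_0)$, and let $E(w)$ be the state at $t_1$ under $v+w$. Among the
perturbations with supremum norm less than a given small number, choose $w$ at
which $E'(w)$ has the largest rank $r$. Then, $E$ embeds a small $r$-dimensional
disk of perturbations through $w$ onto a submanifold $\mathcal M$. By maximality,
the image of $E'(\tilde w)$ is the tangent space of $\mathcal M$ for every
$\tilde w$ in this disk. Variations concentrated near $t_1$ show that this image
contains the columns of $G(E(\tilde w))$. Hence, the columns of $G$ and all their
Lie brackets are tangent to $\mathcal M$, which implies $r=n$. To keep $x(t_1)$
fixed, reverse time.
\end{proof}

A static feedback cannot follow a closed trajectory that intersects itself. Most
of the next proof is devoted to removing such intersections.

\begin{proposition}\label{prop:orbit}
Under Assumption~\ref{as:larc}, let $\cB\subset\cO$ be an open ball, each point of
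which can be steered to every other. Then, there is a closed admissible trajectory
$\gamma$ in $\cO$ that meets $\cB$ and has the following property. For every
neighborhood $\cN$ of $\gamma$, some smooth backup pair satisfies
$\gamma\subset\inte\Sb$ and $\Sb\subset\cN$.
\end{proposition}

\begin{proof}
If $G$ had rank at most one throughout $\cB$, then near a point where $G\ne0$, its
columns and their brackets would be multiples of one vector field. Since $n\ge2$,
we may therefore shrink $\cB$ so that $G$ has rank at least two on $\cB$. Take a
short embedded arc $\Gamma:[0,3]\to\cB$. By Proposition~\ref{prop:dense}, we may
assume that it is nonsingular on $[1,2]$. Let $b\triangleq\Gamma(3)$. All changes
to $\Gamma$ below are small in $C^1$, so it remains embedded in $\cB$.

First, we construct an embedded arc $\beta$ from $b$ to a point $a$ arbitrarily
near $\Gamma(0)$. For small $r>0$, let $\chi$ be a smooth function that is one on
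the ball of radius $r$ about $\Gamma(0)$ and zero outside the ball of radius $2r$.
Add to \eqref{eq:sys} the term $\chi(x)(\Gamma(0)-x)w$, where $w\in[0,M]$ is a new
input. For large $M$, the closed ball of radius $r$ is a backup safe set for this
system with a constant backup control, and $b$ is in its reach-avoid set.
Theorem~\ref{thm:finite} with $\cK=\{b\}$ and $\nu=1$ gives a smooth feedback that
steers $b$ into this ball. Its first $m$ components steer $b$ under \eqref{eq:sys}
into the open ball of radius $3r$. They still do so after a slight contraction
toward a point of $\inte\cU$. Let $\beta$ be the resulting trajectory, stopped at
its first point $a$ in the closed ball of radius $3r$. It is embedded, because it
is an integral curve of a smooth autonomous vector field stopped at a first
hitting time.

Next, we put $\Gamma$ in general position relative to $\beta$. We integrate
forward from $a$ on $[0,1]$ and backward from $b$ on $[2,3]$, and we join the two
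parts on $[1,2]$ by \ref{fact}. This makes $\Gamma$ an arc from $a$ to $b$, and it
allows any small change of the control outside $[1,2]$. Since $G$ has rank at
least two, such a change makes the velocities of $\Gamma$ and $\beta$ linearly
independent at $a$ and at $b$. Then, there is $\delta\in(0,1)$ such that every
curve from $a$ to $b$ that is $C^1$-close to $\Gamma$ misses $\beta$ for
$t\in(0,\delta]\cup[3-\delta,3)$. By Proposition~\ref{prop:dense}, another such
change makes $\Gamma$ nonsingular on $[0,\delta]$ and on $[3-\delta,3]$.

For small $\xi\in\R^n$, let $\Gamma_\xi$ be the solution on $[\delta,3-\delta]$
with the same control and with initial state $\Gamma(\delta)+\xi$. The map
$(\xi,t,s)\mapsto\Gamma_\xi(t)-\beta(s)$ has an invertible derivative with respect
to $\xi$. By Sard's theorem, for almost every $\xi$, zero is a regular value of
$(t,s)\mapsto\Gamma_\xi(t)-\beta(s)$. Thus, the two curves are disjoint if
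$n\ge3$, and they meet with independent velocities if $n=2$. Fix such a small
$\xi$, and join $\Gamma_\xi$ to $a$ and $b$ by applying \ref{fact} on the two end
intervals. We again call the result $\Gamma$.

Let $c$ be the first point of $\beta$ after $b$ that lies on $\Gamma$. It exists
because $a$ is a common point and $b$ is an isolated common point. Follow $\beta$
from $b$ to $c$ and then $\Gamma$ from $c$ to $b$. This is a simple closed curve
with two corners, at each of which the one-sided velocities are independent. It
contains $\Gamma([3-\delta,3])$, so it is nonsingular on a compact interval
$I\subset(3-\delta,3)$.

Remove the two jumps of its control by smooth convex interpolation over time
intervals of length $\varepsilon$. Integrate around the curve from the right end
of $I$, and close it on $I$ by \ref{fact}. As $\varepsilon\to0$, the resulting
smooth closed arc converges uniformly to the simple closed curve. Moreover, each
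time has a neighborhood, independent of $\varepsilon$, on which a fixed linear
function has a positive derivative along the arc. At a corner, we take a linear
function that is positive on both one-sided velocities. Hence, for small
$\varepsilon$, we obtain an embedded closed arc $\gamma$ that meets $\cB$ and is
nonsingular on $I$. Let $\bar v$ be its periodic control.

Finally, we stabilize $\gamma$. Its normal bundle is trivial, so a neighborhood of
$\gamma$ has coordinates $(\theta,y)$, with $\theta$ periodic and $y\in\R^{n-1}$,
in which $\gamma(t)=(t,0)$. With $v=\bar v(\theta)+w$,
\[
\dot\theta=1+O(\|y\|+\|w\|),\qquad
\dot y=A(\theta)y+B(\theta)w+O(\|y\|^2+\|w\|^2).
\]
The periodic pair $(A,B)$ is the $y$-component of the linearization along
$\gamma$, after the substitution
$\delta w=\delta v-\bar v'(\theta)\,\delta\theta$. Thus, it is controllable on
$I$. For a controllable periodic pair, the Riccati equation
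$-P'=A^\rT P+PA-PBB^\rT P+I_{n-1}$ has a positive-definite periodic solution
\cite{bittanti}. With $w=-B^\rT Py$, we obtain
\[
\frac{\rd}{\rd t}\,y^\rT P(\theta)y\le-\|y\|^2+O(\|y\|^3).
\]
For small $y$, this control has the form $v=\lambda(x)(1,u_\rb(x))$ with
$\lambda(x)>0$ and $u_\rb(x)\in\inte\cU$. Let
$h_\rb\triangleq\eta-y^\rT P(\theta)y$ near $\gamma$, where $\eta>0$ is small.
Extend $u_\rb$ smoothly with values in $\cU$, and extend $h_\rb$ smoothly with
negative values. This is the required backup pair.
\end{proof}

We can now state the converse theorem. By Proposition~\ref{prop:rec}, part (a)
applies in particular to any finite union of backup safe sets.

\begin{theorem}\label{thm:free}
Under Assumption~\ref{as:larc}, the following hold:
\begin{enumalph}
\item A nonempty compact set $\cK$ is contained in $\cV$ if and only if there are
$n+1$ smooth backup pairs $(u_{\rb_j},h_{\rb_j})$ such that $\max_jh_{\rb_j}>0$
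on $\cK$.
\item There are open sets $\cW_1,\dots,\cW_{n+1}$ and smooth maps
$\kappa_j:\cW_j\to\cU$ such that $\cV=\cW_1\cup\dots\cup\cW_{n+1}$ and each
$\cW_j$ is forward invariant under $\kappa_j$.
\end{enumalph}
\end{theorem}

\begin{proof}
Let $\cQ$ be nonempty and recurrent. We first find finitely many disjoint closed
trajectories, as in Proposition~\ref{prop:orbit}, such that each point of $\cQ$
can be steered to one of them.

Let $x\in\cQ$. By approximation of the control in $L^1$ and
Proposition~\ref{prop:dense}, a nonsingular arc joins $x$ to a point of
$\inte\cQ$. By \ref{fact}, nonsingular arcs join all points near $x$ to that same
point. Hence, there is a finite set $\cQ_0\subset\cQ$ such that every point of
$\cQ$ is joined to a point of $\cQ_0$ by a nonsingular arc. Repeating this step,
we can steer every point of $\cQ$ to a point $q\in\cQ_0$ that lies on a cycle of
nonsingular arcs. Applying \ref{fact} to the first and last arcs of the cycle shows
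that all points in a ball about $q$ can be steered to and from $q$. Keep one such
$q$ from each class of points that can be steered to one another, and apply
Proposition~\ref{prop:orbit} to its ball. Every point of the resulting closed
trajectory can be steered to and from $q$. Thus, these trajectories are disjoint,
as required.

Next, note that finitely many smooth backup pairs with disjoint backup safe sets
can be merged. Cutoff functions with disjoint supports give one smooth backup pair
that agrees with each of them near its backup safe set, and whose backup safe set
is the union.

To prove (a), let $\cK\subset\cV$, and choose a recurrent set $\cQ\supseteq\cK$.
Merge disjoint backup safe sets around the closed trajectories for $\cQ$. The
result satisfies $\cQ\subset\cR(\Sb)$, and Proposition~\ref{prop:grow}, applied
to $n+1$ copies, gives the required pairs. The converse follows from
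Proposition~\ref{prop:rec}.

To prove (b), we may assume that $\cV$ is nonempty. Write it as a union of
nonempty recurrent sets $\cQ^1,\cQ^2,\dots$. The proof of (a) gives $n+1$ smooth
backup pairs that cover $\cQ^1$ and have a common reach-avoid set. Suppose that we
have $n+1$ smooth backup pairs that cover $\cQ^1,\dots,\cQ^i$ and have a common
reach-avoid set $\cR$. A closed trajectory for $\cQ^{i+1}$ that meets $\cR$ is
contained in $\cR$, and we discard it. The remaining ones miss all $n+1$ backup
safe sets. Choose thin backup safe sets around them, and merge these into each of
the $n+1$ pairs. The merged pairs have a common reach-avoid set, which contains
$\cQ^{i+1}$. Apply Proposition~\ref{prop:grow} with $\cK=\cQ^{i+1}$.

Each step places the $j$th backup safe set in the interior of the next one and
leaves the feedback on it unchanged. Let $\cW_j$ be the union of these sets and
$\kappa_j$ the resulting map. Then, $\cW_j$ is open and forward invariant, and
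$\bigcup_j\cW_j\supseteq\cV$. Proposition~\ref{prop:rec} gives the reverse
inclusion.
\end{proof}

Example~\ref{ex:cube} does not show that Theorem~\ref{thm:free} is sharp, because
there $u=0$ keeps all of $\cK$ safe. The last example replaces the unstable
equilibrium by an unstable periodic orbit and adds obstacles.

\begin{example}\label{ex:torus}
Let $n\ge2$, and use the coordinates $(\theta,y)\in(\R/2\pi\mathbb Z)\times\R^{n-1}$
given by
\[
x=(e^{y_1}\cos\theta,\ e^{y_1}\sin\theta,\ y_2,\dots,y_{n-1}).
\]
Let $\cK\triangleq\{\|y\|\le1\}$, and let $X$ be the vector field $\dot\theta=1$,
$\dot y=y$. A point with $y\ne0$ is reached from a unique $z\in\bd\cK\subset\R^n$
by following $X$ for time $r\triangleq\log\|y\|$. We also use $(z,r)$ as
coordinates. Let $\chi$ be smooth, with $\chi=1$ on $(-\infty,2]$, $\chi>0$ on
$(-\infty,3)$, and $\chi(3)=0$. Let $f$ be a smooth vector field on $\R^n$ that
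equals $X$ on $\cK$ and $\chi(r)X$ where $0\le r\le4$. Let $g=I_n$ and
$\cU=[-\mu,\mu]^n$, where $\mu>0$. Assumption~\ref{as:larc} holds.

Choose $\varepsilon\in(0,1/e)$ so that $\cK$ contains a ball of radius
$2\varepsilon$. Choose $\mu$ so small that, under every admissible control,
\begin{equation}\label{eq:rates}
\dot\theta\ge\tfrac12\ \text{ on }\cK,\qquad
\dot r\ge\tfrac12\ \text{ and }\ \|\dot z\|\le\tfrac{\varepsilon}{8}\
\text{ where }0\le r\le2.
\end{equation}
Since $g=I_n$, there is $\delta>0$ such that, whenever $\|z-z'\|<\delta$, an
admissible trajectory with $\dot r=1$ joins $(z,0)$ to $(z',\frac12)$. Choose
distinct points $z_1,\dots,z_q\in\bd\cK$ whose open $\delta$-balls cover $\bd\cK$.
Let $\Delta_1,\dots,\Delta_q$ be disjoint closed neighborhoods of these points in
$\bd\cK$, each of diameter less than $\varepsilon/2$. Define
\[
\Ss\triangleq\cK\cup\{0\le r\le1\}\cup
\{z\in\Delta_1\cup\dots\cup\Delta_q,\ 1\le r\le4\},
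\]
and let $h_\rs$ be smooth, positive on $\inte\Ss$, and negative outside $\Ss$.

Every point of $\cK$ can be steered off the circle $y=0$, then to $\bd\cK$, and
then to some $(z_i,\frac12)$. From there, $u=0$ makes the state converge to the
equilibrium $(z_i,3)$. Since $g=I_n$, a small ball about this equilibrium is a
backup safe set. Thus, Proposition~\ref{prop:rec} implies $\cK\subset\cV$.
\hfill$\triangle$
\end{example}

\begin{proposition}\label{prop:sharp2}
In Example~\ref{ex:torus}, let $\cW_1,\dots,\cW_\nu$ be open sets that cover $\cK$,
and let $\kappa_1,\dots,\kappa_\nu$ be locally Lipschitz maps from open subsets of
$\R^n$ to $\cU$. Assume that every trajectory from $\cW_j$ under $\kappa_j$ exists
and stays in $\Ss$ for all $t\ge0$. Then, $\nu\ge n+1$.
\end{proposition}

\begin{proof}
Fix $j$. Call $x\in\cW_j\cap\cK$ \emph{escaping} if its trajectory under $\kappa_j$
reaches $\bd\cK$. By \eqref{eq:rates}, such a trajectory crosses $\bd\cK$ and
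$\{r=2\}$ transversally. Since it is safe, it crosses $\{r=2\}$ with
$z\in\Delta_i$ for exactly one $i$. Let $\cA_{j,i}$ be the set of escaping points
with this $i$. By transversality, $\cA_{j,i}$ is open in $\cK$, and the time and
point of exit from $\cK$ are continuous on it. By \eqref{eq:rates}, the exit point
is at distance less than $\varepsilon$ from $z_i$.

Let $\cA_{j,0}$ be the set of points in $\cW_j\cap\cK$ that are not escaping. We
claim that it is also open in $\cK$. Otherwise, since $\cK$ is locally path
connected, there is a path $c:[0,1]\to\cW_j\cap\cK$ such that $c(s)$ is escaping
for $s<1$ and $c(1)$ is not. Then, $c([0,1))$ lies in a single $\cA_{j,i}$, and
the exit time of $c(s)$ tends to infinity as $s\to1$. Lift $\theta$ to $\R$ along
the path and along its trajectories. Since $\dot\theta\ge\frac12$ on $\cK$, the
lifted angle of the exit point is continuous in $s$ and tends to infinity. Thus, it
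takes every value modulo $2\pi$. This is impossible, because the exit point stays
within $\varepsilon<1/e$ of $z_i$, and $z_i$ is at distance at least $1/e$ from
$\{x_1=x_2=0\}$.

Let $\{\lambda_{j,i}\}$ be a continuous partition of unity on $\cK$ subordinate to
the open cover $\{\cA_{j,i}\}$. Define $F\triangleq\sum_{j,i}\lambda_{j,i}z_i$,
where $z_0\triangleq0$. A point of $\bd\cK$ is its own exit point, so
$\|F(x)-x\|<\varepsilon$ on $\bd\cK$. Since $\cK$ contains a ball of radius
$2\varepsilon$, homotopy invariance of the Brouwer degree shows that $F(\cK)$
contains the concentric ball of radius $\varepsilon$. On the other hand, the sets
$\cA_{j,i}$ are disjoint for fixed $j$. Thus, $F(\cK)$ lies in a finite union of
convex hulls of at most $\nu$ points each. One of these has nonempty interior,
which requires $\nu\ge n+1$.
\end{proof}

\end{document}
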